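# Project-then-Lift Cuts of Bounded Complexity Do Not Escape the Curse of Dimensionality for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the number of cuts needed to certify that a nonconvex quadratically constrained quadratic program (QCQP) in a fixed number $n$ of variables is infeasible. The bounds allow any choice of base inequalities, arbitrary real coefficients, unlimited rank and reuse, and spatial branching on variables. We require only that each derived constraint has bounded description complexity and follows from boundedly many earlier ones. This covers joint-range inequalities, their mixed versions, semidefinite cuts, and intersection cuts from any simplex basis.

For every sufficiently large fixed $n$ and $L\to\infty$, we construct QCQPs with $m=O(L^3)$ constraints that are infeasible with margin $\varepsilon=1/(4L^2)$ and require certificates of length $L^{\Omega(n^{1/5})}$. Hence no method of this kind always has certificates of length $f(n)\,\mathrm{poly}(m,1/\varepsilon)$. If the margin may be as small as $L^{-O(n)}$, a second construction gives $L^{\Omega(n)}$, which matches enumeration up to the constant in the exponent.

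**MSC (2020):** Primary 90C20; Secondary 90C26, 03F20, 14P10

## 1 Introduction

A bound on the optimal value of a QCQP with bounded variables amounts to the infeasibility of a system
$$f_1(x)\ge0,\ \dots,\ f_m(x)\ge0,\qquad x\in[0,1]^n,\tag{1}$$
where the $f_j$ are quadratic. We call (1) *$\varepsilon$-infeasible* if every point of the box violates some constraint by at least $\varepsilon$. All our instances have coefficients bounded by an absolute constant. Solvers certify infeasibility in an extended formulation with variables $X_{ij}=x_ix_j$. They combine spatial branching with products of linear constraints, semidefinite cuts, disjunctive cuts [18], and intersection cuts [6].

Xu and Pokutta [20] propose a general recipe for such cuts, modeled on mixed-integer rounding. One selects a few valid inequalities, projects to a small image space, convexifies there, and lifts the result. Two base inequalities give their *joint-range inequalities*, and additional slack variables give their *secant mixed-joint-range inequalities*. They leave the selection of base inequalities as their main open direction.

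Related cut closures are known to converge [6, 16], so we ask how fast the best possible selection could be. Integer programming gives reason for optimism: a rational polytope without integer points has a Chvátal–Gomory refutation whose length depends only on the dimension [8]. For QCQPs in fixed dimension, uniform subdivision gives certificates of length $(1/\varepsilon)^{O(n)}$. Can well-chosen cuts, reused freely, remove $n$ from the exponent?

The lower bounds we know do not settle this question.

- Those for rounding, split, and semantic cuts concern linear inequalities [9, 11, 12, 15].
- Those for arbitrary inferences on polynomial inequalities concern tree-like proofs, which forbid reuse [4, 17].
- Recent exponential bounds allow reuse in two particular calculi: Lovász–Schrijver proofs with squares [19], and resolution over cutting planes without Boolean axioms [22].

In all these results the number of variables grows. None of them permits an arbitrary reusable inference from a full simplex basis of the dense extended formulation.

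We answer the question negatively for *certificates of bounded complexity*. In such a certificate, every derived constraint has a description of bounded size, with arbitrary real coefficients, and follows from boundedly many earlier constraints. Both bounds may depend arbitrarily on $n$.

We first show that project-then-lift cuts from boundedly many rows produce such certificates, as do mixed-joint-range cuts with any number of mixed terms (Proposition 1). We then prove a lower bound $m^{\Omega(n)}$ for instances with a very small margin (Theorem 1). That bound is smaller than $1/\varepsilon$, so it does not yet answer the question. Our main result is the lower bound
$$(m/\varepsilon)^{\Omega(n^{1/5})}$$
for every sufficiently large fixed $n$ (Theorem 2). Each constraint of these instances involves at most three variables. The same instances are hard for every fixed lifting degree and every fixed number of rows.

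Section 2 defines certificates. Section 3 gives the instances and proves the first bound. Section 4 studies the local geometry of a certificate, and Section 5 proves the main bound.

## 2 Project-then-Lift Certificates

Fix an o-minimal expansion of the real field [10]. The reader may think of semialgebraic sets, although exponentials and logarithms are also allowed. A *tame family* is a family of sets defined by one first-order formula with finitely many real parameters. An example is the family of all sets described by ten polynomial inequalities of degree ten.

Our instances have a size parameter $L$. We call a set or map *tame* if it belongs to a tame family that does not depend on $L$. Asymptotic notation refers to $L\to\infty$. Its constants may depend on $n$, on the tame families, and on the number $D$ below, but never on the real parameters. Constants in exponents such as $L^{\Omega(n)}$ are absolute.

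We use the following facts.

- **(T1)** Sets defined from tame sets by a fixed first-order formula are tame, and witnesses can be chosen by tame functions. A tame correspondence with finitely many values at each point does not increase dimension [10].
- **(T2)** A tame subset of a line has $O(1)$ components. A tame function on $\mathbb R^n$ is $C^1$ on a tame open set whose complement has measure zero [10].
- **(T3)** (Yomdin–Gromov parametrization.) A tame subset of $[-1,1]^p$ of dimension at most $k$ is the union of the images of $O(1)$ tame $C^2$ maps on $(0,1)^k$ whose first and second derivatives are $O(1)$. See [14, Theorem 2.3 and Corollary 5.2], or [7, Theorem 1] for the semialgebraic case.

We describe a derived constraint by the set of points that it excludes.

**Definition 1 (Certificate).** Let $\mathcal R$ be a tame family and $D$ an integer. An *$(\mathcal R,D)$-certificate of length $N$* for (1) is a sequence $R_1,\dots,R_N\subseteq[0,1]^n$ of members of $\mathcal R$ with $R_N=[0,1]^n$. Each $R_t$ must be contained either in $\{f_j<0\}$ for one $j$, or in the union of at most $D$ earlier sets, called its *premises*.

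**Proposition 1 (Branch-and-cut gives certificates).** Consider a branch-and-cut proof that (1) is infeasible. Suppose that it branches on the variables $x_i$ and uses linear programs (LPs) in the space of all monomials up to a fixed degree. Suppose that every cut is one of the following:

(a) an inequality valid for all points of the node's box that satisfy $p$ inequalities valid for the current LP, where $p$ is fixed;

(b) an inequality valid for the current LP together with positive semidefiniteness of the moment matrix;

(c) a secant mixed-joint-range inequality [20, Section 5] with any number of mixed terms, built from inequalities valid for the current LP.

Then there is an $(\mathcal R,D)$-certificate whose length is at most a constant times the number of cuts and nodes. Here $\mathcal R$, $D$, and the constant depend only on $n$, $p$, and the degree.

*Proof.* Let $d$ be the dimension of the lifted space. A cut at a node with box $Q$ excludes the points of $Q$ that violate it. A completed node excludes $Q$. These sets and the violation sets of the constraints belong to one tame family.

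By Helly's theorem, an inequality valid for a finite intersection of convex sets in $\mathbb R^d$ is valid for the intersection of at most $d+1$ of them. Thus infeasible leaves and cuts of types (a) and (b) follow from boundedly many rows. An inner node is the union of its children.

A cut of type (c) reads $\sum_j\eta_j/\eta_j^*\ge1$, where the $\eta_j$ are affine slack functions and the $\eta_j^*$ are step lengths. Its core pair equals $y'+\sum_j\eta_jr_j$, where $y'$ is the projected apex and the $r_j\in\mathbb R^2$ are the projected rays. Apply Carathéodory's theorem to the vectors $(r_j,1/\eta_j^*)\otimes\eta_j$. It gives multipliers $\mu_j\ge0$, at most $3(d+1)$ of them nonzero, such that replacing each $\eta_j$ by $\mu_j\eta_j$ changes neither the cut nor the core pair. The cut is therefore of type (a) with $3(d+1)$ rows. ∎

**Remark 1 (Examples).** Type (a) with $p=2$ contains all joint-range inequalities. With $p=d$, it contains the intersection cuts from every basis and every outer-product-free set. With a larger fixed $p$, it contains all disjunctive cuts with boundedly many terms.

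## 3 Hard Instances

Following the idea of lifting theorems such as [12], we start from a propositional formula of large resolution width. Fix an unsatisfiable 3-CNF formula $F$ on $n$ variables that has no resolution refutation of width at most $K$, where $K\ge3$. Necessarily $K<n$. For all large $n$, there are such formulas with $K=\Omega(n)$ [5].

A *pattern* is an assignment of labels $0$ and $1$ to some coordinates. It is *safe* if it assigns at most $K$ coordinates and falsifies no clause derivable from $F$ in width at most $K$.

**Lemma 1 ([1]).** The empty pattern is safe, restrictions of safe patterns are safe, and no safe pattern falsifies a clause of $F$. Every safe pattern extends to a safe pattern on any larger set of at most $K$ coordinates.

*Proof.* Only the last claim needs an argument. Suppose that both extensions to one more coordinate falsify derivable clauses. Their resolvent is falsified by the original pattern. It therefore has width at most $K$ and is derivable, a contradiction. ∎

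### 3.1 A High-Precision Prototype

Let $\eta=L^{-2n-3}$. For $i\le n$ and $1\le a\le L$, choose a multiple $p_{i,a}$ of $\eta$ in $[(a-1)/L,(a-\tfrac12)/L]$. The *allowed values* of $x_i$ are the numbers $p_{i,a}$, with label $0$, and $p_{i,a}+\eta$, with label $1$. We impose the following constraints:

- $x_i$ lies between its smallest and largest allowed values;
- $(x_i-v)(x_i-v')\ge0$ for consecutive allowed values $v,v'$;
- $\sum_{i\in C}(x_i-v_i)^2\ge\eta^2$ for each clause $C$ and all allowed values $(v_i)_{i\in C}$ whose labels falsify $C$.

There are $O(L^3)$ constraints. If some $x_i$ is at distance at least $\eta/3$ from all its allowed values, then a constraint of the first two kinds is violated by at least $\eta^2/9$. Otherwise, one of the third kind is. So the system is $\eta^2/9$-infeasible. Subdividing each axis into allowed values and gaps gives a certificate with $O(L^n)$ boxes.

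**Theorem 1 (Small margin).** Fix $\mathcal R$ and $D$. For all large $L$, the numbers $p_{i,a}$ can be chosen so that every $(\mathcal R,D)$-certificate for this system has length greater than $L^{K-3}$.

The proof is a random restriction argument. The freedom to choose real truth values is also exploited in [22].

*Proof.* Let $\mathcal R$ have $d\ge1$ real parameters. Call $(i,a)$ *sensitive* for $R\in\mathcal R$ if some point $x$ with allowed coordinates and $x_i=p_{i,a}$ has exactly one of $x$ and $x+\eta e_i$ in $R$. Choose the $p_{i,a}$ independently and uniformly. We claim that, with probability tending to one, no $R\in\mathcal R$ has $2d$ sensitive pairs with the same $i$.

Fix $i$ and condition on the allowed values of the other coordinates. Fix $2d$ distinct indices $a$ and, for each of them, a line parallel to $e_i$ whose other coordinates are allowed. There are $O(L^{2dn})$ such choices. Consider the tuples in $[0,1]^{2d}$ whose entries are boundary points of the traces of a single $R\in\mathcal R$ on these lines. By (T1) and (T2), they form a tame set of dimension at most $d$. By (T3), only $O(\eta^{-d})$ points of $\eta\mathbb Z^{2d}$ are within $\eta$ of this set in every coordinate. The chosen tuple $(p_{i,a})$ takes each value with probability $O((L\eta)^{2d})$. The total failure probability is $O(L^{2d(n+1)}\eta^d)=O(L^{-d})$, which proves the claim.

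Fix such numbers, and suppose that a certificate has length at most $L^{K-3}$. Choose $a_1,\dots,a_n$ uniformly at random and consider the discrete cube $\prod_i\{p_{i,a_i},p_{i,a_i}+\eta\}$. Let $S_t$ be the set of $i$ for which $(i,a_i)$ is sensitive for $R_t$. On the cube, membership in $R_t$ depends only on the coordinates in $S_t$. The union of $S_t$ with the corresponding sets of the premises has more than $K-3$ elements with probability $O(L^{-(K-2)})$. So there is a cube on which this happens for no $t$.

We show by induction that no point of this cube in $R_t$ has a safe pattern on $S_t$. Suppose that one does. If $R_t$ has premises, extend the pattern safely to their sensitive coordinates. The resulting point is still in $R_t$, so it lies in a premise, contrary to the induction hypothesis. If $R_t$ lies in the violation set of a constraint, that constraint belongs to a clause $C$. Extend the pattern safely to $C$. The resulting point still violates the constraint, so its labels falsify $C$, contrary to Lemma 1.

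For $t=N$ we have $S_N=\varnothing$, and the empty pattern is safe. This is a contradiction. ∎

### 3.2 Instances with a Polynomial Margin

Now divide the real line into cells $[a/L,(a+1)/L)$ with $a\in\mathbb Z$. For each coordinate $i$, give every cell a label $0$ or $1$. For each clause $C$ and all $(a_i)_{i\in C}$ in $\{0,\dots,L\}$ whose labels falsify $C$, impose
$$\sum_{i\in C}\Bigl(x_i-\frac{a_i+1/2}{L}\Bigr)^2\ge\frac1{L^2}.\tag{2}$$
There are $O(L^3)$ constraints. The cells containing a point $x\in[0,1]^n$ falsify some clause, and the corresponding left-hand side is at most $3/(4L^2)$. Thus (2) is $1/(4L^2)$-infeasible, and subdivision into cells gives a certificate with $O(L^n)$ boxes.

A coordinate $x_i$ has *depth at least $\theta$* if its label is constant on $[x_i-\theta/L,x_i+\theta/L]$. Put $b=\lceil L^{1/30}\rceil$.

**Lemma 2 (Rich labels).** For all large $L$, there are labels with the following property. Let $J$ be a set of coordinates, let $\alpha\in[0,1]^J$, and let $b/L\le|\delta_i|\le1$ for $i\in J$. Then every pattern on $J$ occurs at some point $\alpha+\tau\delta$ with $\tau\in[0,1]$, with depth at least $n$ in all coordinates.

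*Proof.* Choose the labels independently and uniformly. Round $\alpha$ and $\delta$ to multiples of $1/L$, rounding $\delta$ away from zero. This moves each coordinate by at most $2/L$, so it suffices to obtain depth $n+2$ in $O(L^{2n})$ cases. In each case, try the multiples $\tau$ of $(2n+5)/b$. These trials inspect disjoint cells, and each succeeds with probability at least $2^{-n(2n+5)}$. They all fail with probability $e^{-\Omega(b)}$, so a union bound applies. ∎

**Theorem 2 (Polynomial margin).** Choose the labels as in Lemma 2, and let $s\ge1$ be an integer with $1000(30s)^5\le K$. For every tame family $\mathcal R$, every $D$, and all sufficiently large $L$, every $(\mathcal R,D)$-certificate for (2) has length greater than $L^s$.

With $K=\Omega(n)$, we may take $s=\Omega(n^{1/5})$. Since $m/\varepsilon=O(L^5)$, no method covered by Proposition 1 always has proofs with $f(n)\,\mathrm{poly}(m,1/\varepsilon)$ cuts and nodes, whatever the function $f$.

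## 4 Local Geometry of Excluded Sets

In Sections 4 and 5, suppose that (2) has a certificate of length $N\le L^s$, with $L$ large. Set
$$h=30s,\qquad w=b^{-24},\qquad\lambda=b^{-27},\qquad\rho=b^{-1/(2h)},\qquad w_\ell=\rho^{2\ell}w .$$
Then $N\le b^h$ and $b^{-30}\le1/L\le2b^{-30}$. Also $b^{-25}\le w_\ell\le w$ for $0\le\ell\le h$.

A *chart* is a tame $C^2$ map $(0,1)^n\to(0,1)^n$ whose first and second derivatives are $O(1)$. It need not be injective, and its image may have dimension less than $n$.

**Lemma 3 (Free directions).** Let $\psi$ be a chart, and let $W\subseteq(0,1)^n$ be a cube of side at most $w$ with center $y^\circ$. Let $V$ be a subspace and $J$ a proper subset of the coordinates. Suppose that, for each $i\notin J$, the projection of $\nabla\psi_i(y^\circ)$ onto $V$ has norm $\Omega(1/b)$. Then some unit vector $v\in V$ has the following property. Every segment in $W$ parallel to $v$ of length $\Omega(\lambda)$ contains a point where the coordinates $\psi_i$, $i\notin J$, have any prescribed labels, with depth at least $n-1$.

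*Proof.* With positive probability, a random unit vector $v\in V$ satisfies $|\nabla\psi_i(y^\circ)\cdot v|=\Omega(1/b)$ for all $i\notin J$. Along the segment, $\psi_i$ is then affine up to $O(w^2)$ and changes by $\Omega(b^{-28})$, which exceeds $b/L$. Apply Lemma 2. ∎

### 4.1 Charts Parallel to Excluded Sets

The *objects* of a chart $\psi$ are the sets $\psi^{-1}(R_t)$ for $t\le N$, and the hyperplanes $\{y_a=c\}$ for $a\le n$ and $c\in w\mathbb Z\cap[0,1]$. There are $O(b^h)$ objects. For an object $X$, put
$$g_X(y)=\min\{w,\operatorname{dist}(y,X)\}.$$
We take gradients of $g_X$ only in the open set given by (T2).

Every nonempty bounded set $\Gamma\subseteq\mathbb R^n$ has a *spanner* [2]. This is a list of $n$ members, with repetition allowed, such that every member of $\Gamma$ is a combination of them with coefficients in $[-2,2]$. To obtain one, choose from $\Gamma$ a basis of its span with at least half the supremal volume, and use Cramer's rule.

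The next lemma gives charts that run almost parallel to given objects. It is a quantitative relative of the local translation invariance in [13]. The device of parametrizing an extremal witness comes from [14].

**Lemma 4 (Parallel charts).** Let $T$ be a set of at most $n$ objects. Then $(0,1)^n$ is covered by the images of $O(1)$ charts $\varphi$ with two properties for each $X\in T$. First, the image of $\varphi$ lies inside $X$ or misses $X$. Second,
$$\|d\varphi(u)^\top\nabla g_X(y)\|=O(w)\qquad\text{whenever }\|y-\varphi(u)\|_\infty\le w.\tag{3}$$

*Proof.* Partition $(0,1)^n$ by membership in the objects of $T$, and let $Y$ be one part. For $z\in Y$ and $X\in T$, choose $o_{X,1}(z),\dots,o_{X,n}(z)\in[-1,1]^n$ so that the gradients of $g_X$ at the points $z+w\,o_{X,a}(z)$ form a spanner of its gradients on $z+[-w,w]^n$. By (T1), these choices can be tame. Put
$$\zeta_{X,a}(z)=g_X\bigl(z+w\,o_{X,a}(z)\bigr)/w\in[0,1].$$
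Apply (T3) to the joint graph of all these functions over $Y$. Each resulting map consists of a chart $\varphi$ and of functions $o(u),\zeta(u)$ with bounded derivatives, which satisfy $g_X(\varphi(u)+w\,o(u))=w\,\zeta(u)$. Differentiating gives
$$d\varphi^\top\nabla g_X=w\,(\nabla\zeta-do^\top\nabla g_X)=O(w).$$
So (3) holds for the spanner, and hence for all the gradients. ∎

### 4.2 Pinned Coordinates and a Generic Window

A *marked chart* is a chart $\chi$ together with a set of *pinned* coordinates and a *cost*. Marked charts are generated from the identity, which has no pins and cost $0$, by the two steps below. We fix all covers once and for all, and we allow only costs up to $n$.

- **Object step.** Choose a nonempty set $T$ of objects of $\chi$ and a chart $\varphi$ from Lemma 4. Then $\chi\circ\varphi$ has the same pins, and its cost is larger by $|T|$.
- **Pin step.** Choose an unpinned coordinate $i$ and a grid interval $Z=[aw,(a+1)w]$, $a\in\mathbb Z$, that contains a value $\chi_i(u)$ with $\|\nabla\chi_i(u)\|\le1/b$. Apply (T3) to the graph of $(\chi_i-aw)/w$ over $\chi_i^{-1}(Z)$, and let $\varphi$ be one of the resulting charts. Then $\chi\circ\varphi$ has the additional pin $i$ and the same cost.

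There are at most $2n$ steps, so all constants are uniform. A pinned coordinate takes its values in an interval of length $w$ and has gradient $O(w)$.

A pin step has $O(1/(bw))$ choices. Indeed, apply (T3) to $\{\|\nabla\chi_i\|\le1/b\}$. On each of the $O(1)$ pieces, $\chi_i$ varies by $O(1/b)$.

A *refinement of a marked chart $\psi$ by $T$ at $y$* is a pair $(\varphi,u)$ with $\varphi(u)=y$ such that:

- $\psi\circ\varphi$ arises from $\psi$ by one object step with $T$, followed by pin steps;
- every unpinned coordinate of $\psi\circ\varphi$ has gradient of norm greater than $1/b$ at $u$.

If the cost permits, a refinement exists at every $y$: keep pinning until the second condition holds.

The second half of the next proof is a quantitative Sard argument in the style of [21].

**Lemma 5 (Generic window).** There is a closed cube $W_0\subseteq(0,1)^n$ of side $w$ with the following property. If $\chi$ is a marked chart of cost $q\ge1$ and $\chi(u)\in W_0$, then $\chi$ has at most $hq$ pins, and fewer than $3hq$ singular values of $d\chi(u)$ are below $b^{-11}$.

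*Proof.* Let $W_0=z+[0,w]^n$, with $z$ uniform in $[\frac14,\frac12]^n$. There are $O(b^{hq}(bw)^{-p})$ marked charts of cost $q$ with $p$ pins. The image of each meets $W_0$ with probability $O(w^p)$. So the probability that one with $p>hq$ meets $W_0$ is $O(1/b)$.

There remain $O(b^{24hq})$ charts of cost $q$. Fix one, and divide its domain into $w^{-n/2}$ cubes of side $\sqrt w$. Suppose that such a cube contains a point where $3hq$ singular values are below $b^{-11}$. By Taylor's formula, the $O(w)$-neighborhood of its image lies in a box with $3hq$ sides of length $O(b^{-11}\sqrt w)$ and all other sides of length $O(\sqrt w)$. Summing over the cubes, the chart violates the second assertion with probability $O(b^{-33hq})$. A union bound completes the proof. ∎

## 5 Proof of the Main Lower Bound

We look for a small curved patch that lies in one excluded set and whose safely labeled points avoid all earlier ones. If the excluded sets were half-spaces, a volume argument would find such a patch. Because they are curved, that argument has limited precision, and it only narrows the range of indices by a factor $b$. A change of chart then restores the precision, and we repeat.

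Put $c_0=1$ and $c_{\ell+1}=(1+1/h)c_\ell+258h^3$. Then $c_h<500h^4\le K/(2h)$. By Lemma 5, a marked chart of cost at most $c_h$ whose image meets $W_0$ has at most $K/2$ pins. We also have $n-2\ge h+1$.

**Definition 2 (Position).** A *position of level $\ell$* consists of a marked chart $\psi$ with pin set $I$ and cost $q\le c_\ell-1$, a closed cube $W\subseteq(0,1)^n$ of side $w_\ell$, and indices $t_0<t_1$, such that:

- $\psi(W)\subseteq W_0\cap R_{t_1}$ and $t_1-t_0\le b^{h-\ell}$;
- the pattern on $I$ is constant on $\psi(W)$ and is safe;
- $\|\nabla\psi_i\|\ge1/(2b)$ on $W$ for each $i\notin I$.

The identity chart, with $W=W_0$, $t_0=0$, and $t_1=N$, is a position of level $0$.

**Proposition 2 (Narrowing).** For every position of level $\ell<h$, there is a position $(\psi',I',W',t_0',t_1')$ of level $\ell+1$ with $\psi'(W')\subseteq\psi(W)$, $I\subseteq I'$, and $t_0\le t_0'<t_1'\le t_1$, such that:

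(i) the coordinates in $I'\setminus I$ have depth at least $\ell+1$ throughout $\psi'(W')$;

(ii) for each $t\in(t_0,t_0']$, there is a set $J_t$ of at most $K/2$ coordinates such that no point of $\psi'(W')\cap R_t$ has both a safe pattern on $J_t$ and depth at least $\ell+2$ on $J_t\setminus I'$.

*Proof.* Let $y^\circ$ be the center of $W$. Write $X_t=\psi^{-1}(R_t)$ and $g_t=g_{X_t}$ for $t\in(t_0,t_1]$.

**Step 1: Directions along which the excluded sets are nearly invariant.** For each $t$, choose a spanner $\gamma_{t,1},\dots,\gamma_{t,n}$ of the gradients of $g_t$ on $W$. Consider index sets $T$ with $t_1\in T\subseteq(t_0,t_1]$ and $|T|\le2+(q+1)/h$. A *$T$-refinement* is a refinement of $\psi$, at any point of $W$, by any set of objects that includes $X_t$ for all $t\in T$.

Let $J(T)$ be the set of coordinates pinned in every $T$-refinement. Then $I\subseteq J(T)$ and $|J(T)|\le K/2$. Define the quadratic form
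$$G_T(v)=\sum_{t\in T}\sum_{a=1}^n(\gamma_{t,a}\cdot v)^2+\sum_{i\in J(T)}(\nabla\psi_i(y^\circ)\cdot v)^2 .$$
Both $J(T)$ and $G_T$ are monotone in $T$, and $G_T(v)=O(\|v\|^2)$.

The gradient $\nabla\psi_i$ varies by $O(w)$ on $W$. Hence (3) and the gradient bound for pins show that every $T$-refinement $(\varphi,u)$ satisfies
$$G_T(d\varphi(u)\xi)=O(w^2)\qquad\text{for all unit vectors }\xi.\tag{4}$$
The Lipschitz function $g_t$ satisfies $|\nabla g_t\cdot v|=O(G_T(v)^{1/2})$ almost everywhere on $W$ when $t\in T$. Therefore, for $y,y'\in W$, $t\in T$, and $i\in J(T)$,
$$|g_t(y)-g_t(y')|+|\psi_i(y)-\psi_i(y')|=O\bigl(G_T(y-y')^{1/2}+w^2\bigr).\tag{5}$$

Suppose that $G_T$ has $r$ eigenvalues above $w$, and take a refinement by exactly the objects $X_t$, $t\in T$. By (4), $d\varphi(u)$ is within $O(\sqrt w)=O(b^{-12})$ of a matrix of rank at most $n-r$. So is $d(\psi\circ\varphi)(u)$. Lemma 5 gives $r<3h(q+|T|)$, and consequently
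$$0\le\Phi(T):=\log_b\det(\mathrm{Id}+G_T/w)\le72h(q+|T|).$$

Start with $\{t_1\}$, and add indices as long as some index raises $\Phi$ by at least $144h^2$. After $p$ additions we have $144h^2p\le72h(q+1+p)$, so $p\le(q+1)/h$. The process thus stays within the permitted sizes and stops at a set $T_*$ with $|T_*|\le1+(q+1)/h$.

Let $V$ be spanned by the eigenvectors of $G_{T_*}$ with eigenvalue at most $w$, and let $P$ be the orthogonal projection onto $V$. For each $t$, put $T_t=T_*\cup\{t\}$ and $J_t=J(T_t)$. Let $V_t\subseteq V$ be spanned by the eigenvectors of $G_{T_t}|_V$ with eigenvalue at most $b^8w$. In particular, $V_{t_1}=V$.

The form $w\,\mathrm{Id}+G_{T_t}$ dominates $w\,\mathrm{Id}+G_{T_*}$ everywhere, and it does so by a factor $b^8/2$ on $V\cap V_t^\perp$. By the minimax principle, $\Phi(T_t)-\Phi(T_*)\ge7(\dim V-\dim V_t)$. The stopping rule gives
$$\dim V-\dim V_t\le21h^2.\tag{6}$$

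Let $v=d\varphi(u)\xi$ for a $T_t$-refinement and a unit vector $\xi$. Applying (4) to $T_*$ gives $\|v-Pv\|=O(\sqrt w)$. Applying it to $T_t$ then gives $G_{T_t}(Pv)=O(w)$. Thus
$$\|v-Pv\|=O(b^{-12}),\qquad\operatorname{dist}(Pv,V_t)=O(b^{-4}).\tag{7}$$

If $i\notin J_t$, then some $T_t$-refinement leaves $i$ unpinned, so $\nabla\psi_i(\varphi(u))\cdot v>1/b$ for some such $v$. By (7), the projection of $\nabla\psi_i(y^\circ)$ onto $V_t$ has norm $\Omega(1/b)$. Hence Lemma 3 applies to $V_t$ and $J_t$. Let $v_t\in V_t$ be the direction it provides.

**Step 2: Removing small caps.** By Lemma 1 and Lemma 3, applied to $\mathbb R^n$ and $I$, there is a point $\bar y$ within $w_\ell/4$ of $y^\circ$ such that $\psi(\bar y)$ has a safe pattern on $J_{t_1}$ and depth at least $n-1$ on $J_{t_1}\setminus I$. Put $\Pi=\bar y+V$ and $k=\dim V$. Let $\pi$ be the orthogonal projection onto $\Pi$.

Split $(t_0,t_1]$ into $b$ consecutive blocks, possibly empty, of at most $b^{h-\ell-1}$ indices each. For $t$ in block $\beta\in\{1,\dots,b\}$, let $A_t$ be the set of points $y\in X_t\cap W$ such that:

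- $\operatorname{dist}(y,\Pi)\le(2-\beta/b)/L$;
- $\psi(y)$ has a safe pattern on $J_t$;
- $\psi(y)$ has depth at least $\ell+1+\beta/b$ on $J_t\setminus I$.

These conditions become stricter from block to block, which will absorb the approximation errors. Note that $\bar y\in A_{t_1}$.

For each $t$, choose a maximal family of flats $\pi(y)+V_t$, with $y\in A_t$, whose mutual distances exceed $1/L$. Every point of $A_t$ is within $3/L$ of one of these flats. By (6) and $wL\le b^6$, there are $O(b^{126h^2})$ flats for each $t$, and $O(b^{127h^2})$ in total. Put $\kappa=b^{-128h^2}$.

We use Macbeath regions, as in [3]. The *core* of a compact convex set $B\subseteq\Pi$ is
$$\{y\in B:\operatorname{vol}_k(B\cap(2y-B))\ge\kappa w_\ell^k\}.$$
It is compact, and it is convex by the Brunn–Minkowski inequality. For any convex body $H\subseteq B$, Fubini's theorem gives
$$\int_H\operatorname{vol}_k(H\cap(2y-H))\,dy=2^{-k}\operatorname{vol}_k(H)^2.$$
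So $H$ meets the core whenever $\operatorname{vol}_k(H)\ge2^k\kappa w_\ell^k$.

Initially, let $B$ consist of the points of $\Pi$ that satisfy all facet inequalities of $W$ with slack at least $\lambda$. It contains a $k$-dimensional ball of radius $w_\ell/5$. Process the flats in order of increasing $t$, as follows.

- If the flat meets the core of the current $B$, stop.
- Otherwise, choose a unit vector $\nu\in V\cap V_t^\perp$ and a number $c$ such that $\nu\cdot y=c$ on the flat and $\nu\cdot y>c$ on the core. Add the inequality $\nu\cdot y\ge c$ to $B$.
- At the end of each block, tighten all inequalities added in that block by $\lambda$.

Adding one inequality removes volume at most $2^k\kappa w_\ell^k$. Tightening one block removes at most $\lambda$ times the surface area of $B$, which is a loss of $O(b^{-2}w_\ell^k)$. The total loss is $O(w_\ell^k/b)$, so the core is always nonempty. The flat of $t_1$ is $\Pi$ itself, so the process stops.

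Suppose that it stops at a flat $\pi(y^*)+V_j$, where $y^*\in A_j$ and $j$ lies in block $\beta^*$. Let $y_0$ be a point of this flat in the core. Set $t_1'=j$, and let $t_0'+1$ be the first index of block $\beta^*$.

**Step 3: A few inequalities control all the others.** List the facet inequalities of $W$ and the untightened inequalities from the blocks before $\beta^*$ as $\nu_f\cdot y\ge c_f$, with $\|\nu_f\|=1$. Their slacks $\sigma_f=\nu_f\cdot y_0-c_f$ are at least $\lambda$. Put
$$a_f=\rho w_\ell\,P\nu_f/\sigma_f .$$
Choose a subset of these vectors that spans a parallelepiped of maximum volume. Here each parallelepiped is measured in the dimension equal to its number of vectors, and the empty subset has volume $1$. Call the chosen vectors *pivots*, and let $p$ be their number.

By maximality, every $a_f$ is a combination of pivots with coefficients in $[-1,1]$, plus an orthogonal remainder of norm at most $1$. Otherwise, exchanging or adding a vector would increase the volume.

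The set $S=(B-y_0)\cap(y_0-B)$ has diameter $O(w_\ell)$ and volume at least $\kappa w_\ell^k$. Also $|a_f\cdot v|\le\rho w_\ell$ for $v\in S$. The pivots span volume at least $1$, so the projection of $S$ onto their span has volume at most $(2\rho w_\ell)^p$. Hence $\kappa=O(\rho^p)$, which gives $p\le256h^3$.

Let $T'$ consist of the objects $X_t$ for $t\in T_j$, and one object for each pivot. For a pivot that comes from a flat of index $t$, take $X_t$. For a pivot that comes from a facet of $W$ with normal $\pm e_a$, take a hyperplane object $\{y_a=c\}$ with $|c-y_a^\circ|\le w/2$. Then $|T'|\le2+(q+1)/h+256h^3$, so $q+|T'|\le c_{\ell+1}-1$.

Let $(\varphi,u)$ be any refinement of $\psi$ by $T'$ with $\|\varphi(u)-y_0\|\le\lambda/3$, so that $\varphi(u)\in W$. Let $W'\subseteq(0,1)^n$ be any closed cube of side $w_{\ell+1}$ containing $u$. We claim that
$$\nu_f\cdot y-c_f\ge\lambda/2\qquad\text{for all }f\text{ and all }y\in\varphi(W').\tag{8}$$

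Put $v=y-\varphi(u)$. Taylor's formula and (7) give
$$\|v\|=O(\rho^2w_\ell),\qquad\|v-Pv\|=O(b^{-36}).\tag{9}$$
Every pivot $f'$ satisfies $|\nu_{f'}\cdot Pv|=O(b^{-28})=O(\lambda/b)$. For a pivot from a flat, this follows from (7). For a pivot from a facet of $W$, it follows from (3) and (9), because $\pm e_a$ is a gradient on $W$ of the function $g_X$ of the chosen hyperplane. Thus, for every $f$,
$$\frac{|\nu_f\cdot Pv|}{\sigma_f}=\frac{|a_f\cdot Pv|}{\rho w_\ell}\le\sum_{f'\text{ pivot}}\frac{|\nu_{f'}\cdot Pv|}{\sigma_{f'}}+\frac{\|v\|}{\rho w_\ell}=o(1).$$
Together with (9), this gives $\nu_f\cdot y-c_f\ge(1-o(1))\sigma_f-\lambda/3$, which proves (8).

Since $\lambda/2>3/L$, inequality (8) implies
$$\varphi(W')\subseteq W,\qquad\varphi(W')\cap A_t=\varnothing\quad\text{for }t_0<t\le t_0'.\tag{10}$$

**Step 4: Choosing safe labels for the new pins.** Let $\Sigma$ be the segment of length $\lambda/4$ that starts at $y_0+y^*-\pi(y^*)$ and has direction $v_j$. It lies in $W\cap(y^*+V_j)$, so $G_{T_j}(y-y^*)=O(b^{-64})$ for $y\in\Sigma$. By (5), every $y\in\Sigma$ is within $O(b^{-32})$ of a point of $X_j$, and
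$$|\psi_i(y)-\psi_i(y^*)|=O(b^{-32})\qquad\text{for }i\in J_j.$$
Hence every $y\in\Sigma$ has a refinement $(\varphi,u)$ by $T'$ such that the image of $\varphi$ lies in $X_j$ and $\|\varphi(u)-y\|=O(b^{-32})$. In particular, $\|\varphi(u)-y_0\|\le\lambda/3$.

Only $O(1)$ charts $\varphi$ occur in this way, because each pin step must use one of at most three grid intervals that meet the corresponding side of $W_0$. For each such chart, the points $y$ that it serves form a tame set. By (T2), one chart $\varphi$ serves a whole subsegment of length $\Omega(\lambda)$.

Put $\psi'=\psi\circ\varphi$, and let $I'$ be its pin set. Then $J_j\subseteq I'$ and $|I'|\le K/2$. Extend the safe pattern of $\psi(y^*)$ on $J_j$ to a safe pattern on $I'$. By the choice of $v_j$, some point $y$ of the subsegment realizes this pattern on $I'\setminus J_j$ with depth at least $n-1$. Take the corresponding $u$, and a closed cube $W'\subseteq(0,1)^n$ of side $w_{\ell+1}$ that contains it.

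The pinned coordinates of $\psi'$ vary by $O(w^2)$ on $W'$. In view of this and (9), all errors in these coordinates and in the distance to $\Pi$ are $O(b^{-32})$, which is less than $1/(bL)$. Therefore, for every $y'\in\varphi(W')$:

- $\operatorname{dist}(y',\Pi)\le(2-(\beta^*-1)/b)/L$;
- $\psi(y')$ has the chosen safe pattern on $I'$;
- $\psi(y')$ has depth at least $\ell+1+(\beta^*-1)/b$ on $I'\setminus I$.

The unpinned gradients of $\psi'$ have norm at least $1/b-O(w)$ on $W'$. Also $\psi'(W')\subseteq\psi(W)\cap R_j$. So we have a position of level $\ell+1$, and (i) holds.

Finally, suppose that $\psi(y')$, with $y'\in\varphi(W')$, violates (ii) for some $t\in(t_0,t_0']$. This index lies in a block $\beta\le\beta^*-1$. The three properties above then show that $y'\in A_t$, contrary to (10). ∎

*Proof of Theorem 2.* Apply Proposition 2 a total of $h$ times, starting from level $0$. Let $(\psi,I,W,t_0,t_1)$ be the final position. Then $t_1=t_0+1$ and $|I|\le K/2$. By (i), every coordinate in $I$ has depth at least $1$ on $\psi(W)$. Choose a segment in $W$ of length $w_h/2$, in the direction that Lemma 3 gives for $\mathbb R^n$ and $I$. Its image lies in $R_{t_1}$.

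Suppose first that $R_{t_1}$ lies in the violation set of a constraint (2) for a clause $C$. By Lemmas 1 and 3, the image contains a point $x$ with a safe pattern on the variables of $C$ and depth at least $1$ in each of them. Since $x$ violates the constraint, each of these coordinates is within $1/L$ of the corresponding cell center. So its labels falsify $C$, contrary to Lemma 1.

Otherwise, $R_{t_1}$ is covered by at most $D$ earlier sets. By (T2), a subsegment of length $\Omega(w_h)$ maps into a single set $R_t$ with $t\le t_0$. The lower index of the position passes $t$ in some step, say from level $\ell$ to level $\ell+1$. Let $J_t$ be the set that (ii) provides in that step.

Since $|I\cup J_t|\le K$, the pattern on $I$ extends safely to $I\cup J_t$. By Lemma 3, some point $x$ in the image of the subsegment realizes this extension with depth at least $n-1$ on $J_t\setminus I$. By (i), the coordinates pinned after level $\ell+1$ have depth at least $\ell+2$ at $x$. Thus $x$ contradicts (ii), and no certificate of length at most $L^s$ exists. ∎

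## 6 Conclusion and Future Work

For cuts of bounded complexity, no rule for selecting base inequalities removes the dimension from the exponent of the worst-case certificate length. This remains true after adding any fixed number of rows, raising the lifting to any fixed degree, or branching on variables. The result is asymptotic and its constants are very large, so it says nothing against the practical value of joint-range inequalities.

We have not determined the exponent at polynomial margin. For the instances (2), it lies between $\Omega(n^{1/5})$ and $n$, and Theorem 1 suggests that it is linear.

Our bounds do not cover methods that introduce a growing number of auxiliary variables, use nodes with unboundedly many facets, or derive one cut from unboundedly many essential rows. They also do not apply to inferences that are sound only on integer points. Any method with certificates of length $f(n)\,\mathrm{poly}(m,1/\varepsilon)$ must go beyond Definition 1, and it is natural to ask whether one of these features suffices.
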